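\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AL}{\boldsymbol{\alpha}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bone}{\boldsymbol{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Linear Convergence for Parallel Block Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel block minimization trains a kernel machine by letting each worker improve its own block of dual variables. Hsieh, Si and Dhillon stated a global linear convergence rate for this method, assuming an error bound and allowing inexact subproblem solvers. In this paper, we give a short, self-contained proof of linear convergence. It compares the progress of the workers with a single point on the segment from the current iterate to the nearest solution. The proof needs no Lipschitz assumption, covers constrained and nonsmooth problems, and gives an iteration bound that is linear instead of quadratic in the error bound constant $\kappa$. The original constant needs a correction: it is false if its parameter $L$ is read literally, as a Lipschitz constant of the objective. With $L$ a Lipschitz constant of the gradient, we recover that constant for all smooth problems, and for all other problems above an explicit threshold, which is met whenever $\kappa\ge2$. A family of SVM problems shows that the threshold cannot be lowered.
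\end{abstract}

\section{Introduction}
\label{sec:intro}

Training a kernel SVM or a kernel logistic regression model amounts to minimizing a function $f$ that is the sum of a convex quadratic and a separable convex term. The Parallel Block Minimization (PBM) method of Hsieh, Si and Dhillon~\cite{HSD} distributes the variables over $k$ workers. Each worker approximately minimizes $f$ over its own block, and a line search combines the updates. The main theorem of~\cite{HSD} asserts that
\begin{equation}
E[f(\AL_{t+1})]-f^*\le\Big(1-\frac{(1-\eta)R_{\min}}{kBL\kappa^2}\Big)\big(E[f(\AL_t)]-f^*\big).
\label{eq:original}
\end{equation}
Here $f^*$ is the optimal value, $B$ is the largest block size, $\eta$ measures the inexactness of the workers, $\kappa$ is an error bound constant, and $R_{\min}$ is the smallest diagonal entry of the kernel matrix. The theorem takes $L$ to be a Lipschitz constant of $f$ on a level set, whereas the appendix of~\cite{HSD} uses $L$ for a Lipschitz constant of $\nabla f$.

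The argument in~\cite{HSD} passes from blocks to coordinates, then to squared step lengths, then to the squared distance from the solution set, and finally back to $f-f^*$. The last passage needs $f-f^*$ to be at most a multiple of the squared distance, and this can fail when a constraint is active. For the one-variable SVM dual $f(\alpha)=\frac12\alpha^2-\alpha$ on $[0,\frac12]$, the gap at distance $x$ from the solution is $(x+x^2)/2$.

In this paper, we remove the detour through the squared distance. Our contributions are the following.
\begin{enumerate}
\item We prove global linear convergence of PBM in a few lines, using only elementary convexity. No Lipschitz constant is needed, so the proof applies to the hinge loss and the logistic loss alike. The dependence on $\kappa$ improves from $\kappa^2$ to $\kappa$.
\item We obtain~\eqref{eq:original} with exactly the stated constant when $f$ is smooth and $\nabla f$ is $L$-Lipschitz. We also obtain it for arbitrary constraints and nonsmooth terms when $L$ is at least the largest diagonal entry of the kernel matrix and $L\kappa^2\ge4R_{\min}$.
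\item We show that such qualifications are unavoidable. The bound~\eqref{eq:original} is false under the literal reading of $L$. Under the gradient reading, the number $4$ cannot be lowered for constrained problems.
\end{enumerate}
Section~\ref{sec:related} reviews earlier analyses. Sections~\ref{sec:setup} and~\ref{sec:algorithm} recall the problem and the algorithm. Section~\ref{sec:convergence} contains the entire convergence proof, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

{\bf Distributed block methods. }
Our first step, which bounds the combined update by the average of the block updates, is taken from~\cite{HSD} and also appears in the analysis of CoCoA~\cite{cocoa}. Lee and Chang~\cite{LC} and Lee and Wright~\cite{LW} later proved linear convergence for inexact methods built on block-diagonal or general quadratic models. They bound an Armijo step size from below, using strong convexity of the subproblems, which the subproblems of PBM need not have. Peng, Zhang and Zhang~\cite{PZZ} derive a linear rate from quadratic growth and a lower bound on the step sizes.

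{\bf Error bounds. }
Convergence proofs based on error bounds go back to Luo and Tseng~\cite{LT}, and global versions covering SVM duals are given in~\cite{WL}. The argument closest to ours is that of Drusvyatskiy and Lewis~\cite[Section~3]{DL} for the proximal gradient method. They combine two standard inequalities into an iteration bound that is linear in the error bound constant, with the same factor $2$ as below. Randomized parallel coordinate methods are treated under error bounds in~\cite{NC,SV}. Karimi, Nutini and Schmidt~\cite[Appendix~G]{KNS} show that a proximal error bound implies the proximal Polyak--{\L}ojasiewicz inequality. Our inequality~\eqref{eq:goal} is a diagonally scaled version of the latter.

{\bf What is different here. }
The ingredients are classical. Inequality~\eqref{eq:key} is a coordinatewise form of the basic proximal gradient inequality~\cite[Lemma~2.3]{BT}, and testing a model on the segment toward a solution is a device used by Nesterov~\cite{Nesterov}. We apply them directly to the sum of the decreases offered by the individual coordinates, and we choose the test point so that the quadratic terms can be discarded. As a result we need no conversion of the error bound into quadratic growth, no comparison with a proximal gradient step, and no step size estimate. Compared with~\cite{HSD}, the second averaging argument and the bound on $f-f^*$ by a squared distance both disappear. We use that bound only to recover the original constant for smooth $f$, where it is valid and where we follow~\cite{HSD}.

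\section{Problem Setup}
\label{sec:setup}

We consider the problem\footnote{The factor $\frac12$ is absent from the first display of~\cite{HSD}, but is present in its dual problem, its algorithm and its proof.}
\begin{equation}
\min_{\AL\in\R^n}\ f(\AL):=\frac12\AL^TQ\AL+\sum_{i=1}^n g_i(\alpha_i),
\label{eq:problem}
\end{equation}
where $Q$ is symmetric positive semi-definite and each $g_i:\R\to\R\cup\{+\infty\}$ is closed and convex. Box constraints are included in the $g_i$. For instance, the hinge loss SVM dual has $g_i(u)=-u$ on $[0,C]$ and $g_i(u)=+\infty$ elsewhere. We assume that $f(\bzero)$ is finite and that the set $S$ of minimizers is nonempty. We write $P_S$ for the Euclidean projection onto $S$ and $\be_i$ for the $i$-th unit vector, and we put
\[
\mathcal{L}=\{\AL: f(\AL)\le f(\bzero)\},\qquad
R_{\min}=\min_iQ_{ii},\qquad R_{\max}=\max_iQ_{ii},\qquad
\|\bv\|_R^2=\sum_iQ_{ii}v_i^2 .
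\]
As in~\cite{HSD}, we assume $R_{\min}>0$. For the Gaussian kernel, $R_{\min}=R_{\max}=1$ and $\|\cdot\|_R$ is the Euclidean norm $\|\cdot\|$.

\section{The Algorithm}
\label{sec:algorithm}

Fix a partition $S_1,\dots,S_k$ of $\{1,\dots,n\}$ and let $B=\max_r|S_r|$. For $\bv\in\R^n$, let $\bv_{\langle r\rangle}$ agree with $\bv$ on $S_r$ and vanish elsewhere. PBM starts from a point $\AL_0\in\mathcal L$, usually $\bzero$, and repeats two steps.

{\bf Solving the subproblems. }
Worker $r$ approximately minimizes $f(\AL_t+\bv)$ over the vectors $\bv$ supported on $S_r$, and returns $\bd_{\langle r\rangle}$. Up to an additive constant, this is the block-diagonal subproblem of~\cite{HSD}. The search direction is $\bd=\sum_r\bd_{\langle r\rangle}$.

{\bf Line search. }
The next iterate is $\AL_{t+1}=\AL_t+\beta\bd$, and~\cite{HSD} offers two rules for $\beta$. The optimal rule minimizes $f$ along the line. The Armijo rule fixes any $\sigma\in(0,1)$ and accepts the first $\beta\in\{1,\frac12,\frac14,\dots\}$ for which
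\[
f(\AL_t+\beta\bd)-f(\AL_t)\le\sigma\beta\,\nabla f(\AL_t)^T\bd
\quad\text{and}\quad
f(\AL_t+\beta\bd)\le f(\AL_t+\bd/k).
\]
By convexity, the first test can hold only if $\nabla f(\AL_t)^T\bd\le0$. Thus both rules give
\begin{equation}
f(\AL_{t+1})\le\min\{f(\AL_t),\ f(\AL_t+\bd/k)\}.
\label{eq:step}
\end{equation}
In particular, the iterates stay in $\mathcal L$. Our analysis applies to any step size rule with property~\eqref{eq:step}.

\section{Convergence Analysis}
\label{sec:convergence}

We use the two conditions of~\cite{HSD}. The first concerns the objective function.

\begin{definition}
\label{def:eb}
Let $T_i(\AL)=\arg\min_u f(\AL+(u-\alpha_i)\be_i)$, which exists and is unique because $Q_{ii}>0$. Problem~\eqref{eq:problem} has a \emph{global error bound from the beginning}, with constant $\kappa>0$, if
\[
\|P_S(\AL)-\AL\|\le\kappa\,\|T(\AL)-\AL\|\qquad\text{for all }\AL\in\mathcal L .
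\]
\end{definition}

The second asks each worker to obtain a fixed fraction of the decrease available in its block.

\begin{definition}
\label{def:local}
The subproblem solver achieves a \emph{local linear improvement}, with constant $\eta\in[0,1)$, if for all $t$ and $r$,
\[
E_t\big[f(\AL_t)-f(\AL_t+\bd_{\langle r\rangle})\big]\ge(1-\eta)\max_{\bv}\big(f(\AL_t)-f(\AL_t+\bv_{\langle r\rangle})\big),
\]
where $E_t$ is the expectation conditional on the run up to $\AL_t$.
\end{definition}

\begin{theorem}
\label{thm:main}
Suppose that $R_{\min}>0$ and that the conditions of Definitions~\ref{def:eb} and~\ref{def:local} hold. Then for all $t$,
\begin{equation}
E[f(\AL_{t+1})]-f^*\le\Big(1-\frac{(1-\eta)\,\theta}{kB}\Big)\big(E[f(\AL_t)]-f^*\big),
\qquad
\theta=\min\Big\{1,\ \frac1{2\kappa}\sqrt{\frac{R_{\min}}{R_{\max}}}\Big\}.
\label{eq:rate}
\end{equation}
For a deterministic solver the bound holds without expectations.
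\end{theorem}

\begin{proof}
Let $G(\bv)=f(\AL_t)-f(\AL_t+\bv)$ be the gain of a move $\bv$. It is concave and $G(\bzero)=0$. Put
\[
\bp=T(\AL_t)-\AL_t,\qquad \bz=P_S(\AL_t)-\AL_t,\qquad D=\sum_iG(p_i\be_i).
\]
The best move in a block gains at least as much as any single coordinate of that block, and each $G(p_i\be_i)$ is nonnegative. So~\eqref{eq:step}, concavity and Definition~\ref{def:local} give
\begin{equation}
f(\AL_t)-E_t[f(\AL_{t+1})]
\ \ge\ \frac1k\sum_rE_t[G(\bd_{\langle r\rangle})]
\ \ge\ \frac{1-\eta}{k}\sum_r\max_{i\in S_r}G(p_i\be_i)
\ \ge\ \frac{1-\eta}{kB}\,D .
\label{eq:blocks}
\end{equation}

The function $u\mapsto G(u\be_i)$ is $Q_{ii}$-strongly concave and is maximized at $p_i$, so $G(p_i\be_i)\ge G(u\be_i)+\frac12Q_{ii}(u-p_i)^2$. Expanding~\eqref{eq:problem} shows that $\sum_iG(v_i\be_i)=G(\bv)+\frac12\bv^TQ\bv-\frac12\|\bv\|_R^2$. Since $\bv^TQ\bv\ge0$, it follows that
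\begin{equation}
D\ \ge\ G(\bv)+\tfrac12\|\bv-\bp\|_R^2-\tfrac12\|\bv\|_R^2\qquad\text{for every }\bv .
\label{eq:key}
\end{equation}

Take $\bv=\theta\bz$. The error bound gives $\|\bv\|_R\le\theta\kappa\sqrt{R_{\max}}\,\|\bp\|\le\frac12\|\bp\|_R$, and hence $\|\bv-\bp\|_R\ge\|\bv\|_R$ by the triangle inequality. By~\eqref{eq:key} and concavity,
\begin{equation}
D\ \ge\ G(\theta\bz)\ \ge\ \theta\,G(\bz)\ =\ \theta\,\big(f(\AL_t)-f^*\big).
\label{eq:goal}
\end{equation}
Substituting this in~\eqref{eq:blocks} and taking expectations proves~\eqref{eq:rate}.
\end{proof}

We next recover the constant of~\cite{HSD}.

\begin{corollary}
\label{cor:original}
Under the assumptions of Theorem~\ref{thm:main}, the bound~\eqref{eq:original} holds in each of the following cases.
\begin{itemize}
\item[(a)] The $g_i$ are arbitrary, and $L$ is any number with $L\ge R_{\max}$ and $L\kappa^2\ge4R_{\min}$.
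\item[(b)] The function $f$ is finite near $\mathcal L$ and differentiable on $\mathcal L$, and $\nabla f$ is $L$-Lipschitz on $\mathcal L$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $M=L\kappa^2/R_{\min}$. In case (a), $M\ge4$ and so $1/\theta\le\max\{1,2\sqrt M\}\le M$. In case (b), $\nabla f$ vanishes at $P_S(\AL_t)$ and $\mathcal L$ is convex. Therefore
\[
f(\AL_t)-f^*\le\tfrac L2\|\bz\|^2\le\tfrac M2\|\bp\|_R^2\le MD,
\]
where the last step is~\eqref{eq:key} with $\bv=\bzero$. Now apply~\eqref{eq:blocks}.
\end{proof}

Under the gradient reading of $L$, the condition $L\ge R_{\max}$ is automatic, since any Lipschitz constant of $\AL\mapsto Q\AL$ is at least $\lambda_{\max}(Q)\ge R_{\max}$. The second condition in (a) then holds whenever $\kappa\ge2$ or $\kappa\ge2\sqrt{R_{\min}/\lambda_{\max}(Q)}$. For a Gaussian kernel with $\kappa\ge\frac12$, Theorem~\ref{thm:main} replaces the factor $L\kappa^2$ in~\eqref{eq:original} by $2\kappa$.

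Note also that~\eqref{eq:blocks} only needs worker $r$ to gain $\frac{1-\eta}{B}\sum_{i\in S_r}G(p_i\be_i)$ in expectation. One exact update of a uniformly random coordinate of $S_r$ achieves this with $\eta=0$, as does one update of the coordinate with the largest gain. These solvers therefore satisfy~\eqref{eq:rate} with $\eta=0$, without any separate convergence analysis of the subproblems.

\section{Counterexamples and Tightness}
\label{sec:examples}

The results of this section are not used in the convergence proof. They explain why Corollary~\ref{cor:original} cannot assert~\eqref{eq:original} unconditionally.

{\bf A Lipschitz objective is not enough. }
Let $n=k=B=1$ and $f(\alpha)=\frac12\alpha^2-\frac14\alpha$. Then $\mathcal L=[0,\frac12]$, and $f$ is $\frac14$-Lipschitz on $\mathcal L$. Since $T(\alpha)$ is the minimizer, we can take $\kappa=1$, and $R_{\min}=1$. The exact solver satisfies Definition~\ref{def:local} with $\eta=\frac12$. All hypotheses of~\cite[Theorem~1]{HSD} hold as written, with $L=\frac14$, but the factor in~\eqref{eq:original} equals $-1$. From $\alpha_0=0$ this would give $f(\alpha_1)<f^*$, which is impossible.

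{\bf Active constraints. }
Reading $L$ as a Lipschitz constant of the gradient removes that example. For constrained problems, however, the threshold in Corollary~\ref{cor:original}(a) is still needed.

\begin{proposition}
\label{prop:tight}
Fix $\kappa\ge1$, and let $n>\kappa$ be a power of two. There is a hinge loss SVM dual in $n$ variables with $R_{\min}=R_{\max}=1$, $\lambda_{\max}(Q)=1+1/n$ and error bound constant $\kappa$, together with a run of PBM with the Armijo rule that satisfies Definition~\ref{def:local} for some $\eta\in(0,1)$, such that
\[
\frac{f(\AL_0)-f(\AL_1)}{f(\AL_0)-f^*}\ <\ \frac{1-\eta}{kB}\cdot\frac{1}{\kappa\,(2-\frac1n)(1-\frac{\kappa}{2n})} .
\]
\end{proposition}

The proof is in the Appendix. As $n\to\infty$, the last fraction tends to $1/(2\kappa)$, so the number $2$ in Theorem~\ref{thm:main} cannot be decreased. With $L=\lambda_{\max}(Q)$, the corresponding quantity in~\eqref{eq:original} tends to $1/\kappa^2$, which is larger when $\kappa<2$. Hence~\eqref{eq:original} fails for values of $L\kappa^2/R_{\min}$ arbitrarily close to $4$. These runs have $B=1$ and use the Armijo rule. We make no tightness claim for larger blocks or for the optimal step size rule alone.

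\section{Conclusion}
\label{sec:conclusion}

Linear convergence of PBM follows from one averaging step and one inequality evaluated at a single point. The argument needs no smoothness and gives an iteration bound linear in $\kappa$. It recovers the rate stated in~\cite{HSD} for smooth problems, and for all other problems above a threshold below which that rate can fail.

\appendix
\section{Proof of Proposition~\ref{prop:tight}}

Let $\bone$ be the all-ones vector, and consider
\[
f(\AL)=\tfrac12\AL^TQ\AL-\bone^T\AL\quad\text{on }[0,\kappa]^n,
\qquad Q=\big(1+\tfrac1n\big)I-\tfrac1n\bone\bone^T .
\]
The matrix $Q$ has unit diagonal. Its eigenvalues are $1/n$, with eigenvector $\bone$, and $1+1/n$. The gradient at $\kappa\bone$ is $(\kappa/n-1)\bone$, whose entries are negative. So $\kappa\bone$ is the unique minimizer, and $f(\bzero)-f^*=n\kappa(1-\frac\kappa{2n})$.

{\bf The error bound. }
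For $\AL$ in the box, put $\bz=\kappa\bone-\AL$ and $u_i=\frac1{n-1}\sum_{j\ne i}z_j\in[0,\kappa]$. The Cauchy--Schwarz inequality gives $\|\bu\|\le\|\bz\|$. Since $n>\kappa$,
\[
\kappa\ \ge\ T_i(\AL)=\min\big\{\kappa,\ 1+(1-\tfrac1n)(\kappa-u_i)\big\}
\ \ge\ \min\big\{\kappa,\ 1+(1-\tfrac1\kappa)(\kappa-u_i)\big\}
=\kappa-(1-\tfrac1\kappa)u_i .
\]
Thus $\|\kappa\bone-T(\AL)\|\le(1-\frac1\kappa)\|\bz\|$, and the triangle inequality gives $\|T(\AL)-\AL\|\ge\|\bz\|/\kappa$.

{\bf The solver. }
Take $k=n$, $B=1$ and $s=1/n$. Each worker performs one projected gradient step with step size $s$. Its subproblem is to minimize a function $\frac12x^2-cx$ over an interval containing $0$. If $sc$ lies outside the interval, its projection is the exact minimizer. Otherwise the gain is $s(2-s)c^2/2$, while the best possible gain is at most $c^2/2$. So Definition~\ref{def:local} holds with $1-\eta=s(2-s)$.

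{\bf The line search. }
Take $\AL_0=\bzero$ and $\sigma=1-s/(2n^2)$. By symmetry, every iterate has the form $\AL_t=a\bone$. With $c=1-a/n$, the direction is $\bd=x\bone$ for some $0\le x\le sc$, and
\[
f(\AL_t+\beta\bd)-f(\AL_t)=-n\beta xc+\tfrac12\beta^2x^2 .
\]
The first Armijo test is therefore equivalent to $\beta x\le sc/n$. Hence $\beta=1/n=1/k$, which is one of the trial values, passes both tests at every iteration. At $t=0$ we have $c=1$ and $x=s$, so no larger $\beta$ passes, and
\[
f(\AL_0)-f(\AL_1)=s-\frac{s^2}{2n^2}<s=\frac{1-\eta}{2-\frac1n}.
\]
Dividing by $f(\AL_0)-f^*=kB\kappa(1-\frac\kappa{2n})$ completes the proof. \qed

\end{document}
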